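# THE PRICE OF CONTINUITY: A TIGHT SQUARE-ROOT BARRIER FOR DEPTH SELECTION BY FIXED PENALTIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual networks are often compressed by a penalty that shrinks blocks toward the identity. The AMSC method has a guarantee of minimal depth, under the assumption that its penalty ranks optimal networks in the same order as depth does. We determine what can be guaranteed without this assumption. We study ReLU residual networks with bounded weights, $L$ blocks of $w\ge4$ neurons, input dimension at least two and state dimension $d$. A penalty is judged by the worst-case factor by which the depth of its minimizers exceeds the minimal depth, with ties counted against it. For $3\le d\le 2w$, the best factor among **all fixed continuous penalties** lies between $\sqrt{(L+1)/12}$ and $\sqrt{L+1}$. No convexity, separability or symmetry is assumed. The upper bound is achieved by simply leaving about $\sqrt L$ blocks unpenalized. The lower bound uses finitely supported inputs. When the input, state and output dimensions are equal, it also holds for uniform inputs, with a constant depending on $d$. Finally, with a pilot network fitted by weight decay or group lasso on the blocks, there is a finitely supported distribution on which AMSC keeps all $L$ blocks with probability tending to one, although a single neuron suffices.

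## 1 INTRODUCTION

A residual block with zero parameters computes the identity and can be deleted. A penalty on block parameters can therefore choose the depth of a network during training (Wen et al., 2016). This is attractive because the appropriate depth need not be known in advance.

Adaptive Multi-dimensional Structured Compression (AMSC; Anonymous) gives a theoretical account of this idea. Its Theorem 4.1 states that a weighted group lasso asymptotically finds the smallest depth, and then the smallest width, compatible with optimal risk. The theorem relies on an *ordering assumption* (Assumption 4.1 there): among risk minimizers, a smaller penalty must never come with a greater depth. The assumption is supported by experiments, and it motivates the design of the weights. Two questions remain:

(1) Could a better penalty make the ordering assumption hold on every problem?

(2) If not, how close to the minimal depth can a penalty be guaranteed to come?

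We answer both for fixed continuous penalties on ReLU residual networks with bounded weights. Our contributions are the following.

(i) We show that such a penalty cannot adapt to an unknown depth. Suppose that it keeps at most $r$ blocks whenever none is needed. For $3\le d\le2w$ and $L\ge 12r+10$, it then keeps all $L$ blocks on some finite dataset for which $12r+10$ suffice. It also keeps all but two neurons in every block (Theorem 4.1).

(ii) We show that the obstruction persists for uniform inputs on the cube, for maps from $\mathbb R^d$ to $\mathbb R^d$ with state dimension $d$. For fixed $d$ and large $L$, a constant fraction of all blocks and neurons is kept on a target of depth $O(r+1+\sqrt{L/w})$, provided that $r/L$ is small (Theorem 4.2).

(iii) We deduce that the optimal worst-case factor has order $\sqrt L$ in both settings (Theorem 4.3). The lower bounds in (i) and (ii) also hold for penalized estimators from noisy samples, and they extend to the data-dependent weights of AMSC with a penalized pilot (Theorem 4.4).

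## 2 RELATED WORKS

**Consistent structure selection.** Rynkiewicz (2006) selects the number of hidden units by an information criterion. Dinh & Ho (2020) prove that an adaptive group lasso selects the inputs of analytic networks. Ho & Dinh (2021) prove that it selects the width of shallow tanh networks, and they propose the selection of layers as a future direction. AMSC addresses that question conditionally. These last two papers are the closest to ours, and our passage from population minimizers to estimators follows their standard comparison argument.

**Penalties as surrogates for size.** Nakhleh & Nowak (2025) show that $\ell^p$ path norms yield the sparsest shallow ReLU interpolants once $p$ is below a threshold depending on the dataset. We ask what is possible for depth when the penalty is chosen first. Boix-Adsera (2025) computes minimum-norm linear residual networks, with solutions that spread a linear map across all blocks. The penalty giving our upper bound is a variant of the trimmed lasso (see Bertsimas et al., 2017).

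**Lower bounds.** In linear models, selection can fail for the lasso (Zhao & Yu, 2006) and for each $\ell^p$ penalty (Lu & Zhang, 2010). Zhang et al. (2017) exhibit poor local minima for coordinate-separable penalties. We know of no earlier result on network selection that covers every continuous penalty or finds the optimal factor. We borrow two tools. Counting parameters by transcendence degree is classical in algebraic complexity (Bürgisser et al., 1997). Using a commutator to express a conjunction is the idea behind Barrington's theorem (1989).

## 3 COMPRESSION BY A CONTINUOUS PENALTY

Let $\sigma(s)=\max(s,0)$. For $x\in[0,1]^{d_{\rm in}}$, the network computes states $z_l\in\mathbb R^d$ and an output in $\mathbb R^{d_{\rm out}}$:

$$z_0=W_{\rm in}x+b_{\rm in},\qquad z_l=z_{l-1}+\sum_{j=1}^w u_{l,j}\,\sigma(v_{l,j}^\top z_{l-1}+b_{l,j}),\qquad f_\theta(x)=W_{\rm out}z_L+b_{\rm out}.\tag{1}$$

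All $P$ parameters are trainable, and $\theta\in\Theta=[-B,B]^P$. We write $\theta_{l,j}=(u_{l,j},v_{l,j},b_{l,j})$ for a neuron and $\theta_l$ for a block. Following AMSC, ${\rm dep}(\theta)$ counts nonzero blocks and ${\rm wid}(\theta)$ counts nonzero neurons.

A *problem* $\pi=(\mu,g)$ consists of an input distribution and a target computed by some element of $\Theta$. Its optimal set and minimal depth are

$$\Theta^*(\pi)=\{\theta\in\Theta: f_\theta=g\text{ on }\operatorname{supp}\mu\},\qquad l^*(\pi)=\min_{\theta\in\Theta^*(\pi)}{\rm dep}(\theta).$$

A penalty $Q:\Theta\to\mathbb R$ may depend on the architecture in any way, but not on $\pi$. It selects the set

$$M_Q(\pi)=\arg\min_{\theta\in\Theta^*(\pi)}Q(\theta),$$

which is nonempty and compact when $Q$ is continuous. Its *compression factor* is

$$\rho(Q)=\sup_\pi\ \max_{\theta\in M_Q(\pi)}\frac{{\rm dep}(\theta)+1}{l^*(\pi)+1}.\tag{2}$$

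Ties must count against the penalty, since otherwise $Q\equiv0$ would be perfect. We write $\rho_{\rm unif}(Q)$ when the supremum is restricted to uniform $\mu$ on the cube. If the ordering assumption held on every problem, we would have $\rho(Q)=1$.

Given a sample, let $\hat{\mathcal L}$ be the empirical squared loss. The penalized estimator is

$$\tilde\theta\in\arg\min_{\theta\in\Theta}\ \hat{\mathcal L}(\theta)+\lambda_0Q(\theta).\tag{3}$$

With $\tilde\theta$ as its pilot, the AMSC estimator is

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \hat{\mathcal L}(\theta)+\lambda_0\sum_l\sqrt q\,\frac{\|\theta_l\|_2}{\|\tilde\theta_l\|_2}+\lambda_1\sum_{l,j}\sqrt{q'}\,\frac{\|\theta_{l,j}\|_2}{\|\tilde\theta_{l,j}\|_2}.\tag{4}$$

Here $q$ and $q'$ are the numbers of parameters in a block and in a neuron. Groups that vanish in the pilot are held at zero.

## 4 LIMITS OF ARCHITECTURE SELECTION

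**Assumption 4.1.** *The architecture has $d_{\rm in}\ge2$, $d\ge2$, $w\ge4$ and $2\le B<\infty$.*

This assumption is in force throughout. The next one is needed only for estimators.

**Assumption 4.2.** *The $n$ observations are i.i.d. with $X\sim\mu$, bounded $Y$ and $\mathbb E[Y\mid X]=g(X)$. Let $\mathcal L=\mathbb E\hat{\mathcal L}$ and $S_n=\sup_\Theta|\hat{\mathcal L}-\mathcal L|$. The intensities satisfy $0<\lambda_0\to0$, $0\le\lambda_1=o(\lambda_0)$ and $S_n=o_p(\lambda_0)$.*

This covers the tuning regime of the AMSC theorem. Under it, $\Theta^*(\pi)$ is exactly the set of risk minimizers.

**Theorem 4.1.** *Let $d\ge3$ and let $Q$ be continuous. Suppose that ${\rm dep}(\theta)\le r$ whenever $l^*(\pi)=0$ and $\theta\in M_Q(\pi)$, where $r$ is an integer. If*

$$k:=12r+4+\lceil3d/w\rceil\le L,$$

*then there is a problem $\pi$ with finitely supported inputs and $l^*(\pi)\le k$ such that every $\theta\in M_Q(\pi)$ has at least $w-2$ nonzero neurons in each of its $L$ blocks.*

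A penalty that ignores the first $r$ blocks already guarantees depth at most $r$ on targets of depth at most $r$. Theorem 4.1 says that no continuous penalty with the same behavior on affine targets can guarantee to remove even one block beyond depth $k$.

**Theorem 4.2.** *For each $d\ge2$ there are constants $C_d,c_d>0$ with the following property. Let $d_{\rm in}=d_{\rm out}=d$, let $\mu$ be uniform on $[0,1]^d$, and let $Q$ be continuous. Suppose that every element of $M_Q(\mu,{\rm id})$ has depth at most the integer $r$, and that*

$$k:=C_d\big(r+1+\sqrt{L/w}\big)\le L.$$

*Then there is a target $g$ with $l^*(\mu,g)\le k$ such that every $\theta\in M_Q(\mu,g)$ satisfies ${\rm wid}(\theta)\ge c_dLw$ and ${\rm dep}(\theta)\ge c_dL$.*

**Theorem 4.3.** *Take infima over continuous penalties. If $3\le d\le2w$, then*

$$\sqrt{(L+1)/12}\ \le\ \inf_Q\rho(Q)\ \le\ \sqrt{L+1}.$$

*If $d_{\rm in}=d_{\rm out}=d$, then for some $c_d'>0$ depending only on $d$,*

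$$c_d'\sqrt L\ \le\ \inf_Q\rho_{\rm unif}(Q)\ \le\ \sqrt{L+1}.$$

In particular, when $3\le d\le2w$ and $L\ge12$, every fixed continuous penalty violates the ordering assumption on some problem. The discontinuous penalty $Q={\rm dep}$ has factor one, so the loss is due to continuity.

**Theorem 4.4.** *Suppose that Assumption 4.2 holds.*

*(a) On the problems of Theorems 4.1 and 4.2, the estimator (3) obeys the same lower bounds with probability tending to one.*

*(b) Let the pilot penalty $Q\ge0$ be continuous and vanish exactly when all blocks vanish. For the single-neuron target $g(x)=x_2+\sigma(x_1-2/3)$, there is a finitely supported $\mu$ on which the AMSC estimator (4) satisfies*

$$\mathbb P\big({\rm dep}(\hat\theta)=L,\ {\rm wid}(\hat\theta)\ge L(w-2)\big)\to1.$$

*(c) Take the same pilot penalty, and suppose that $d_{\rm in}=d_{\rm out}=d$ and $C_d(1+\sqrt{L/w})\le L$. There is a problem with uniform inputs and minimal depth at most $C_d(1+\sqrt{L/w})$ on which $\mathbb P({\rm dep}(\hat\theta)\ge c_dL)\to1$.*

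The proofs are in Appendix A and share one mechanism. We first find the networks that $Q$ selects for an affine target. We then perturb the problem so that it can still be solved near those networks, but only by waking up many idle neurons. Continuity keeps the selected networks nearby, although a much shallower solution exists elsewhere in parameter space.

## 5 EXAMPLES AND DISCUSSION

### 5.1 FAMILIAR PENALTIES

We have $r=0$ for every nonnegative penalty that vanishes exactly when the blocks do. This includes weight decay on the blocks, the group lasso with any fixed positive weights, group bridge penalties with a fixed exponent, folded concave penalties of fixed shape, and their sums. For $3\le d\le2w$ and $L\ge10$, each keeps all $L$ blocks on a dataset that needs at most ten. In the setting of Theorem 4.2 with $w\ge L\ge2C_d$, each keeps $c_dL$ blocks on a target of depth at most $2C_d$. Their factors are therefore of order $L$ in these regimes.

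### 5.2 SCOPE

The results concern global minimizers and worst-case problems. The hard problems are close to affine ones, and we do not bound the sample size at which the effect appears. Pruning at a threshold that tends to zero does not help, because the groups counted by our bounds have norms bounded away from zero as $n\to\infty$.

We do not cover fixed pruning thresholds, penalties whose shape changes with $n$, or data-dependent penalties other than (4). The constants $C_d$ and $1/c_d$ in our proof grow exponentially with $d$. For uniform inputs, the case of scalar outputs and the case $d>d_{\rm in}$ remain open.

## 6 CONCLUSION

The ordering assumption behind AMSC cannot be secured by a better fixed continuous penalty. In the architectures of Theorem 4.3, the best possible guarantee exceeds the minimal depth by a factor of order $\sqrt L$, and choosing a number of free blocks in advance already achieves it. A stronger guarantee must restrict the problems, give up continuity, or let the penalty depend on the sample.

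## REFERENCES

Anonymous. AMSC: Adaptive multi-dimensional structured compression with theoretical guarantees. Manuscript.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

D. Bertsimas, M. S. Copenhaver, R. Mazumder. The trimmed lasso: Sparsity and robustness. arXiv:1708.04527, 2017.

E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.

P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

V. Dinh, L. S. T. Ho. Consistent feature selection for analytic deep neural networks. *NeurIPS*, 2020.

L. S. T. Ho, V. Dinh. Searching for minimal optimal neural networks. arXiv:2109.13061, 2021.

Z. Lu, Y. Zhang. Penalty decomposition methods for L0-norm minimization. arXiv:1008.5372, 2010.

J. Nakhleh, R. D. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791, 2025.

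J. Rynkiewicz. Consistent estimation of the architecture of multilayer perceptrons. 2006; arXiv:0802.3327.

W. Wen, C. Wu, Y. Wang, Y. Chen, H. Li. Learning structured sparsity in deep neural networks. *NeurIPS*, 2016.

Y. Zhang, M. J. Wainwright, M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 2017.

P. Zhao, B. Yu. On model selection consistency of lasso. *JMLR*, 2006.

## A PROOFS OF THE THEOREMS IN SECTION 4

The state $z_l(x;\theta)$ is jointly continuous, and it is Lipschitz in $x$ uniformly over $\Theta$. Replacing a neuron $(u,v,b)$ by $(u/c,cv,cb)$ with $c>0$ preserves its function. Hence a neuron with $u=O(t)$ and bounded $(v,b)$ can be written with parameters $O(\sqrt t)$. We use the hat function

$$\Lambda_\varepsilon(s)=\sigma(s)-2\sigma(s-\varepsilon)+\sigma(s-2\varepsilon),$$

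which equals $s$ on $[0,\varepsilon]$ and vanishes outside $(0,2\varepsilon)$. In the finitely supported problems, only two input coordinates and one output coordinate are used. All others are set to zero.

Put $\nu=3\cdot2^d-2$ and $c_d=1/(64\nu(d+1)^2)$. The following sets are open in $\Theta$:

$$\mathcal O_{\rm full}=\{\text{every block has at least }w-2\text{ nonzero neurons}\},\qquad \mathcal O_{\rm wide}=\{{\rm wid}\ge c_dLw\}.$$

**Definition.** Let $\pi_0$ be a problem, let $M\subset\Theta^*(\pi_0)$ be nonempty and compact, and let $\mathcal O\subset\Theta$. A sequence of problems $(\pi_m)$ is a *trap from $M$ into $\mathcal O$* if:

- **(T1)** Every limit point of any sequence $\theta^m\in\Theta^*(\pi_m)$ lies in $\Theta^*(\pi_0)$.
- **(T2)** Some sequence $\theta^m\in\Theta^*(\pi_m)$ satisfies ${\rm dist}(\theta^m,M)\to0$.
- **(T3)** There is $\varepsilon>0$ such that, for all large $m$, every $\theta\in\Theta^*(\pi_m)$ with ${\rm dist}(\theta,M)<\varepsilon$ lies in $\mathcal O$.

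For an activation pattern $\kappa\in\{0,1\}^{L\times w}$, define the *formal slope*

$$e_1^\top W_{\rm out}\Big(I+\sum_j\kappa_{L,j}u_{L,j}v_{L,j}^\top\Big)\cdots\Big(I+\sum_j\kappa_{1,j}u_{1,j}v_{1,j}^\top\Big)W_{\rm in}e_1 .$$

Let $\Sigma(\theta)$ be the finite set of these numbers over all patterns, whether or not they occur at any input.

### A.1 PROOF OF THEOREM 4.1

We build a shallow target with more independent slopes than a network of depth $r$ can have.

Let $J=6rw+7$ and $G=J(d-2)$. Since $d\le3(d-2)$, we have $G>2d(rw+1)$. Choose disjoint closed intervals $I_1,\dots,I_J\subset(0,1)$. In the interior of $I_j$, choose distinct points $s_{j,1},\dots,s_{j,d-2}$. Choose $G$ small positive numbers $\gamma_{j,i}$ that are algebraically independent over $\mathbb Q$.

For $1\le i\le d-2$, let $\psi_i(s)=\gamma_{j,i}(s-s_{j,i})$ on $I_j$. Interpolate linearly between the intervals, and continue the outermost pieces to $0$ and $1$. These functions share $2J-2$ knots. Thus all of them are linear combinations of the same $2J$ neurons on $[0,1]$, namely $\sigma(1)$, $\sigma(s)$ and one neuron per knot. The coefficients lie in $[-B,B]$ if the $\gamma_{j,i}$ are small enough.

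Take $\varepsilon\in(0,1]$ with $2\varepsilon<|\psi_{i'}(s_{j,i})|$ whenever $i'\ne i$, and define

$$g(x)=x_2+\sum_{i=1}^{d-2}\Lambda_\varepsilon(\psi_i(x_1)).$$

To compute $g$, start from $z_0=(x_1,x_2,0,\dots,0)$. Use $\lceil2J/w\rceil\le12r+4$ blocks to write the values $\psi_i(x_1)$ into the last $d-2$ coordinates. Then use at most $\lceil3d/w\rceil$ blocks to add the hats to the second coordinate. The depth is at most $k$. For all sufficiently small $\tau\ge0$,

$$g(s_{j,i}+\tau,y)=y+\gamma_{j,i}\tau.$$

Let $\pi_0$ have target $x_2$ and support $\bigcup_{j,i}\{s_{j,i}\}\times[0,1]$, and put $M=M_Q(\pi_0)$. Since $l^*(\pi_0)=0$, every $\theta\in M$ has depth at most $r$. Its formal slopes therefore lie in a field generated by $2d+2drw<G$ real numbers. Consequently some $\gamma_{j,i}$ is not in $\Sigma(\theta)$.

Lemma A.2 now gives a trap from $M$ into $\mathcal O_{\rm full}$ with target $g$ and finite supports. Lemma A.1 completes the proof. □

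### A.2 PROOF OF THEOREM 4.2

Apply Lemma A.3 to $M=M_Q(\mu,{\rm id})$, and then apply Lemma A.1. The depth bound follows from ${\rm dep}\ge{\rm wid}/w$. □

### A.3 PROOF OF THEOREM 4.3

For both upper bounds, take $r+1=\lfloor\sqrt{L+1}\rfloor$ and $Q(\theta)=\sum_{l>r}\|\theta_l\|_2$. If $l^*(\pi)\le r$, moving the nonzero blocks of a minimal network to the front gives penalty zero. All selected networks then have depth at most $r$, and the ratio in (2) is at most $r+1$. Otherwise the ratio is at most $(L+1)/(r+2)$. Both quantities are at most $\sqrt{L+1}$.

For the first lower bound, let $r$ be the largest depth that $Q$ selects on a problem with $l^*=0$. Then $\rho(Q)\ge r+1$. Since $d\le2w$, the number $k$ in Theorem 4.1 satisfies $k+1\le12(r+1)$. If $k\le L$, that theorem gives

$$\rho(Q)^2\ge(r+1)\frac{L+1}{k+1}\ge\frac{L+1}{12}.$$

If $k>L$, then $\rho(Q)^2\ge r+1\ge(L+1)/12$ directly.

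For the second lower bound, let $r$ be the largest depth in $M_Q(\mu,{\rm id})$. If $r+1\ge\sqrt L$, we are done. Otherwise the number $k$ in Theorem 4.2 is at most $2C_d\sqrt L$. For $L\ge4C_d^2$, that theorem gives $\rho_{\rm unif}(Q)\ge c_dL/(2C_d\sqrt L+1)$. For smaller $L$, use $\rho_{\rm unif}(Q)\ge1$. □

### A.4 PROOF OF THEOREM 4.4

**Part (a).** Fix a problem $\pi$. Let $\mathcal L^*=\min\mathcal L$, and let $Q^*$ be the value of $Q$ on $M_Q(\pi)$. Comparing $\tilde\theta$ with an element of that set gives

$$\mathcal L(\tilde\theta)-\mathcal L^*+\lambda_0(Q(\tilde\theta)-Q^*)\le2S_n.\tag{5}$$

Hence $\mathcal L(\tilde\theta)=\mathcal L^*+o_p(1)$ and $Q(\tilde\theta)\le Q^*+o_p(1)$. The compact sets $\{\mathcal L\le\mathcal L^*+\varepsilon,\ Q\le Q^*+\varepsilon\}$ decrease to $M_Q(\pi)$ as $\varepsilon\downarrow0$. Therefore ${\rm dist}(\tilde\theta,M_Q(\pi))=o_p(1)$. Part (a) follows because $\mathcal O_{\rm full}$ and $\mathcal O_{\rm wide}$ are open.

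Continuity also gives $Q(\tilde\theta)=Q^*+o_p(1)$, so (5) improves to

$$\mathcal L(\tilde\theta)-\mathcal L^*=o_p(\lambda_0).\tag{6}$$

**Parts (b) and (c).** For (b), let $\pi_0$ have target $x_2$ and support $\{1/3,2/3\}\times[0,1]$. For (c), let $\pi_0$ have uniform inputs and the identity target. In both cases $M=M_Q(\pi_0)$ consists of all elements of $\Theta^*(\pi_0)$ whose blocks vanish.

In (b), $\Sigma(\theta)=\{0\}$ on $M$, so Lemma A.2 applies with slopes $(\gamma_1,\gamma_2)=(0,1)$. In (c), Lemma A.3 applies with $r=0$. Let $(\pi_m)$ be the resulting trap, and let $\mathcal O$ be its open set.

Let $\varepsilon_m$ be the largest block norm occurring in $M_Q(\pi_m)$. Lemma A.1 gives $\varepsilon_m\to0$. Define

$$N_m=\{\theta\in\Theta^*(\pi_m):\|\theta_l\|_2\le(L+1)\varepsilon_m\text{ for all }l\}.$$

By (T1), every limit point of a sequence $\theta^m\in N_m$ lies in $M$. By (T3), we can thus fix $m$ with $N_m\subset\mathcal O$.

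Sample from $\pi_m$, and compare $\hat\theta$ with $\tilde\theta$ in (4). At $\tilde\theta$, the two sums are at most $L\sqrt q$ and $Lw\sqrt{q'}$. Using (6) and $\lambda_1=o(\lambda_0)$, we obtain

$$\mathcal L(\hat\theta)-\mathcal L^*+\lambda_0\sqrt q\sum_l\frac{\|\hat\theta_l\|_2}{\|\tilde\theta_l\|_2}\le\lambda_0\big(L\sqrt q+o_p(1)\big).$$

So the excess risk of $\hat\theta$ is $o_p(1)$, and $\|\hat\theta_l\|_2\le(L+1)\|\tilde\theta_l\|_2$ for all $l$ with probability tending to one. The argument for (a) gives $\|\tilde\theta_l\|_2\le\varepsilon_m+o_p(1)$. By compactness again, ${\rm dist}(\hat\theta,N_m)=o_p(1)$, and hence $\mathbb P(\hat\theta\in\mathcal O)\to1$. □

### A.5 RELATED LEMMAS

**Lemma A.1.** *Let $Q$ be continuous, and let $(\pi_m)$ be a trap from $M=M_Q(\pi_0)$ into $\mathcal O$. Then $\max_{\theta\in M_Q(\pi_m)}{\rm dist}(\theta,M)\to0$, and $M_Q(\pi_m)\subset\mathcal O$ for all large $m$.*

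*Proof.* Choose $\theta^m\in M_Q(\pi_m)$ farthest from $M$. By (T2) and uniform continuity, $\limsup Q(\theta^m)\le\min_{\Theta^*(\pi_0)}Q$. By (T1), every limit point is therefore in $M$. Compactness gives the first claim, and (T3) gives the second. □

**Lemma A.2.** *Let $s_1,\dots,s_G\in(0,1)$ be distinct, and let $\pi_0$ have target $x_2$ and support $E=\bigcup_i\{s_i\}\times[0,1]$. Let $g$ be computed by an element of $\Theta$, and suppose that for some $\tau_0>0$ and $\gamma_i\ge0$,*

$$g(s_i+\tau,y)=y+\gamma_i\tau\qquad(0\le\tau\le\tau_0,\ 0\le y\le1).$$

*Let $M\subset\Theta^*(\pi_0)$ be nonempty and compact. Suppose that for every $\theta\in M$, some positive $\gamma_i$ is not in $\Sigma(\theta)$. Then there is a trap from $M$ into $\mathcal O_{\rm full}$ whose problems have target $g$ and finite supports.*

*Proof.* We add data points just off $E$, one at a time, until no more can be fitted near $M$.

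Call the second coordinate of a point its *height*. Put $\mathbb K=\mathbb Q(s_1,\dots,s_G,\gamma_1,\dots,\gamma_G)$. Choose a dense sequence $a_1,a_2,\dots$ in $E$ whose heights are algebraically independent over $\mathbb K$. This is possible because each successive choice excludes only countably many values.

On every line with $\gamma_i>0$, choose $P+1$ *anchors*. Give all anchors distinct rational heights in $(0,1)$, and list them as $\omega_1,\dots,\omega_N$. A *probe* of the anchor $(s_i,\eta)$ is a point $(s_i+\tau,\eta)$ with $0<\tau\le\tau_0$ whose label $\eta+\gamma_i\tau$ is the height of some $a_h$.

For $0\le j\le N$, let $\mathsf H(j)$ be the following statement. There are parameters $\theta^m\in\Theta$ and probes $x^{m,h}$ of $\omega_h$, for $h\le j$, such that ${\rm dist}(\theta^m,M)\to0$, $x^{m,h}\to\omega_h$, and

$$f_{\theta^m}=g\quad\text{on}\quad X_m=\{a_1,\dots,a_m,x^{m,1},\dots,x^{m,j}\}.$$

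A constant sequence in $M$ proves $\mathsf H(0)$.

*Step 1: $\mathsf H(N)$ is false.* Suppose otherwise, and pass to a subsequence with $\theta^m\to\theta'\in M$. Choose a positive $\gamma_i\notin\Sigma(\theta')$. The formal slopes are finitely many polynomials in $\theta$, so $\gamma_i\notin\Sigma(\theta^m)$ for large $m$.

Consider a probe $(s_i+\tau,\eta)\in X_m$. Fixing the activation pattern at this point, the interpolation condition reads

$$\alpha(s_i+\tau)+\alpha'\eta+\alpha''=\eta+\gamma_i\tau,$$

where $\alpha,\alpha',\alpha''\in\mathbb Q(\theta^m)$ and $\alpha\in\Sigma(\theta^m)$. Since $\alpha\ne\gamma_i$, both $\tau$ and the label belong to $\mathbb K(\theta^m)$.

For large $m$, the $P+1$ probes associated with this line have distinct labels, because those labels converge to distinct anchor heights. The labels are therefore algebraically independent over $\mathbb K$. But $\mathbb K(\theta^m)$ has transcendence degree at most $P$ over $\mathbb K$, a contradiction.

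*Step 2: the trap.* Let $j<N$ be the largest index for which $\mathsf H(j)$ holds. Take its sets $X_m$, and let $\pi_m$ have target $g$ and inputs uniform on $X_m$. Density of the $a_h$ gives (T1), and $\mathsf H(j)$ gives (T2).

*Step 3: (T3).* Suppose that (T3) fails. Along a subsequence, there are $\theta^m\in\Theta^*(\pi_m)$ converging to some $\theta'\in M$, all with three zero neurons in the same block $l$. We derive $\mathsf H(j+1)$.

Write $Z_m=z_{l-1}(\cdot;\theta^m)$, $Z=z_{l-1}(\cdot;\theta')$ and $\omega=\omega_{j+1}$. Fix an integer $n\ge1$. The points $\omega,\omega_1,\dots,\omega_j,a_1,\dots,a_n$ have distinct heights. Since $f_{\theta'}$ returns the height on $E$, their images under $Z$ are distinct. Choose a unit vector $v$ and $\varepsilon>0$ such that

$$|v^\top(Z(x')-Z(\omega))|>2\varepsilon\qquad\text{for }x'\in\{\omega_1,\dots,\omega_j,a_1,\dots,a_n\}.$$

Choose a point $a$ of the dense sequence on the line of $\omega$ and slightly above it. Let $x$ be the probe of $\omega$ with $g(x)=g(a)$. Both $a$ and $x$ can be taken arbitrarily close to $\omega$. If they are close enough, then for all large $m$ we have $a\in X_m$ and

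$$|v^\top(Z_m(x')-Z_m(x))|>\varepsilon\qquad\text{for }x'\in\{x^{m,1},\dots,x^{m,j},a_1,\dots,a_n\}.\tag{7}$$

Put $\Delta=z_l(a;\theta^m)-z_l(x;\theta^m)$. Use the three zero neurons to add to block $l$ the function

$$z\mapsto\frac{\Delta}{\varepsilon}\,\Lambda_\varepsilon\big(\varepsilon+v^\top(z-Z_m(x))\big).$$

The points listed in (7) are unaffected. The state of $x$ after block $l$ becomes $z_l(a;\theta^m)$, so its output becomes $f_{\theta^m}(a)=g(a)=g(x)$.

We have $\|\Delta\|=O(\|a-x\|)$ uniformly in $m$, and $v,\varepsilon$ were fixed before $a$. After rescaling, the three neurons are therefore as small as we wish, and in particular they respect the bound $B$. Choose $a$ close enough to $\omega$, and then $m$ large enough. The new parameter is then within $1/n$ of $M$. It fits $a_1,\dots,a_n$ and $j+1$ probes, each within $1/n$ of its anchor.

Doing this for every $n$ proves $\mathsf H(j+1)$, contradicting the choice of $j$. □

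For uniform inputs we need perturbations that act only near prescribed points. Define the trapezoid

$$\chi(s)=\sigma(s)-\sigma(s-1)-\sigma(s-2)+\sigma(s-3).$$

Let $\ell_0(x)=\frac3d\sum_ix_i$ and $\xi_0=e_1-e_2$. For $1\le k\le d$, let $\ell_k(x)=x_k$ and $\xi_k=e_{k+1}$, where $e_{d+1}=e_1$. Given finite sets $Y_0,\dots,Y_d\subset\mathbb R$ and $t>0$, define the shears

$$T_k(x)=x+t^2\xi_k\sum_{y\in Y_k}\chi\Big(\frac{\ell_k(x)-y}{t}\Big).$$

Since $\ell_k(\xi_k)=0$, changing the sign of the sum inverts $T_k$. For the same reason, $T_k^{\pm1}$ can be split into $\lceil4|Y_k|/w\rceil$ blocks. Each neuron has the form $\pm t\xi_k\sigma(\ell_k(x)-y-it)$ with $0\le i\le3$, so its parameters can be taken to be $O(\sqrt t)$. This remains true after conjugation by a fixed invertible affine map.

Put $\Psi_0=T_0$ and $\Psi_k=\Psi_{k-1}T_k\Psi_{k-1}^{-1}T_k^{-1}$. Then $\Psi_d$ is a word of length $\nu$ in the shears and their inverses. Denote it by $h_{p,t}$ when $Y_k=\{\ell_k(p)\}$ for all $k$. Lemma A.4 below shows that this is a nontrivial *bump* at $p$.

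**Lemma A.3.** *There is $C_d>0$ with the following property. Let $d_{\rm in}=d_{\rm out}=d$, and let $\pi_0$ have uniform inputs and the identity target. Let $M\subset\Theta^*(\pi_0)$ be nonempty and compact, with all its elements of depth at most $r$. If $C_d(r+1+\sqrt{L/w})\le L$, there is a trap from $M$ into $\mathcal O_{\rm wide}$ whose problems have uniform inputs and minimal depth at most $C_d(r+1+\sqrt{L/w})$.*

*Proof.* An element of $M$ has at most $P_r=(2d+1)rw+2d(d+1)$ nonzero parameters. Set

$$H=\max\{4P_r,\lceil\sqrt{Lw}\rceil\},\qquad V=\Big\lfloor\frac{Lw}{8\nu H}\Big\rfloor.$$

We have $H/w=O_d(r+1+\sqrt{L/w})$. For $C_d$ large enough, the hypothesis therefore ensures

$$r+1\le\frac{L}{8\nu},\qquad1\le V\le H,\qquad\frac{Lw}{16\nu}\le HV\le\frac{Lw}{8\nu}.\tag{8}$$

Consider the bipartite graph

$$\Gamma=\{(i,j)\in\{1,\dots,H\}^2:H<i+j\le H+V\}.$$

Its degrees are at most $V$. It has $HV-V(V-1)/2$ edges, a number between $HV/2$ and $HV$.

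*Step 1: the targets.* Fix $\theta^*\in M$ and an open ball $U\subset(0,1)^d$ on which all its state maps are affine. Choose a rational point $o$ and a rational step $\delta\in(0,1)$ such that all grid points $o+\delta(ie_1+je_2)$, $1\le i,j\le H$, lie in $U$.

Choose vectors $\alpha_1,\dots,\alpha_H,\beta_1,\dots,\beta_H\in\mathbb R^d$ of norm less than $\delta/20$ whose $2dH$ coordinates are algebraically independent over $\mathbb Q$. Take them small enough that the distinct points

$$p_{ij}=o+\delta(ie_1+je_2)+\alpha_i+\beta_j,\qquad(i,j)\in\Gamma,$$

lie in $U$. Let $g_t$ be the composition of the bumps $h_{p_{ij},t}$. For small $t$, their supports are disjoint and contained in $U$, so they commute. We use the targets $g_t$ along a sequence of small values $t\downarrow0$. Since $g_t\to{\rm id}$ uniformly, (T1) holds.

*Step 2: the targets have small depth.* Let $Y_k$ be the set of values of $\ell_k$ on the unperturbed grid points indexed by $\Gamma$. Then $|Y_k|\le H$ for all $k$. These grid points are the only points with $\ell_k\in Y_k$ for every $k$, because the condition for $k=0$ imposes $H<i+j\le H+V$. By Lemma A.4, the corresponding $\Psi_d$ is the composition of their bumps. It uses at most $\nu\lceil4H/w\rceil$ blocks.

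To move the bumps into place, define

$$\phi_1(x)=x+\sum_i\alpha_i\,\chi\Big(\frac32+\frac{3(x_1-o_1-i\delta)}{\delta}\Big),\qquad\phi_2(x)=x+\sum_j\beta_j\,\chi\Big(\frac32+\frac{3(x_2-o_2-j\delta)}{\delta}\Big).$$

In each map, the summands are supported on slabs with disjoint interiors and have Lipschitz constant below $3/20$. Each summand thus defines a homeomorphism of its slab. Its inverse subtracts the same vector times a trapezoid with the same support and a shifted plateau, which also takes four neurons. Since the slabs are preserved, they can be handled in separate blocks. Each of $\phi_1^{\pm1},\phi_2^{\pm1}$ therefore needs at most $\lceil H/\lfloor w/4\rfloor\rceil$ blocks, with parameters in $[-2,2]$.

Near grid point $(i,j)$, the map $\phi=\phi_2\phi_1$ is translation by $\alpha_i+\beta_j$. Hence $g_t=\phi\Psi_d\phi^{-1}$ for small $t$. Its depth is $O_d(1+H/w)$, which is at most $C_d(r+1+\sqrt{L/w})$ for large enough $C_d$.

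*Step 3: (T2).* Divide the blocks into consecutive groups of $4\nu$. By (8), at least $\lfloor L/(4\nu)\rfloor-r\ge L/(8\nu)$ groups vanish entirely in $\theta^*$. We can therefore split the points $p_{ij}$ into batches of size at most $w$ and assign each batch to its own zero group.

For one batch, let $Y_k$ be the set of its values of $\ell_k$. Suppose that $\ell_k(x)\in Y_k$ for all $k$. Then there are batch points $p^{(0)},\dots,p^{(d)}$ with $x_k=p^{(k)}_k$ and $\sum_{k\ge1}p^{(k)}_k=\sum_{k\ge1}p^{(0)}_k$. Comparing coefficients of the independent coordinates of the $\alpha_i$ and $\beta_j$ shows that all these points coincide. Thus $x$ belongs to the batch. By Lemma A.4, $\Psi_d$ is the composition of the bumps of this batch, and it uses at most $4\nu$ blocks.

Let $Z$ be the state map of $\theta^*$ at the assigned group. It is injective on the cube because $f_{\theta^*}={\rm id}$ there. On $U$, it agrees with an invertible affine map $R$. The map $R\Psi_dR^{-1}$ is supported in $Z(U)$, and points of the cube outside $U$ are not sent into $Z(U)$. Hence

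$$(R\Psi_dR^{-1})\circ Z=Z\circ\Psi_d\quad\text{on the cube}.$$

Insert these conjugates in their groups. The resulting network computes $g_t$ and is within $O(\sqrt t)$ of $\theta^*$.

*Step 4: (T3).* Suppose that (T3) fails. Along a subsequence, there are representations $\theta^t$ of $g_t$ with fewer than $c_dLw$ nonzero neurons that converge to some $\theta'\in M$.

By Lemma A.4, $g_t$ is not affine on the box of radius $5t$ about $p_{ij}$. Some neuron with $v\ne0$ must have zero preactivation somewhere in this box, since otherwise the activation pattern would be constant there. Assign the edge $(i,j)$ to such a neuron.

Pass to a subsequence on which the assignment is fixed and $(v,b)/\|v\|$ converges to some $(\bar v,\bar b)$ for each assigned neuron. The normalized biases are bounded because the states are bounded. If the neuron is in block $l$, each point $p$ assigned to it satisfies

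$$\bar v^\top z_{l-1}(p;\theta')+\bar b=0.\tag{9}$$

Let $\mathbb K=\mathbb Q(\theta')$. The point $p$ lies in the closure of an open region on which $\theta'$ has constant activation pattern. On that region, $z_{l-1}$ is affine with coefficients in $\mathbb K$. Its linear part is invertible, since $f_{\theta'}={\rm id}$. As $\bar v\ne0$, equation (9) gives a nontrivial affine equation for $p$ over $\mathbb K(\bar v,\bar b)$.

The field $\mathbb K$ has transcendence degree at most $P_r$. After discarding at most $P_r$ coordinates of the $\alpha_i$ and $\beta_j$, the remaining ones are algebraically independent over $\mathbb K$. Delete from $\Gamma$ every vertex with a discarded coordinate. At least $HV/2-P_rV\ge HV/4$ edges survive.

Consider the surviving edges assigned to one neuron, and take a spanning forest of them, with $n$ edges. The incidence vectors of a forest are linearly independent. Therefore the $dn$ coordinates of the corresponding points $p_{ij}$ are algebraically independent over $\mathbb K$. On the other hand, after adjoining the $d+1$ numbers $(\bar v,\bar b)$, equation (9) leaves at most $d-1$ independent coordinates per point. Thus

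$$dn\le(d+1)+(d-1)n,$$

so $n\le d+1$. These edges consequently meet at most $d+1$ vertices on each side, and there are at most $(d+1)^2$ of them. By (8), the number of assigned neurons is at least

$$\frac{HV}{4(d+1)^2}\ge c_dLw,$$

a contradiction. □

**Lemma A.4.** *For all sufficiently small $t$:*

*(a) The homeomorphism $h_{p,t}$ fixes every $x$ with $\|x-p\|_\infty>4t$, but it is not the identity. It is the conjugate of $h_{0,t}$ by translation through $p$.*

*(b) For fixed finite sets $Y_0,\dots,Y_d$, the map $\Psi_d$ is the composition of the $h_{p,t}$ over all $p$ satisfying $\ell_k(p)\in Y_k$ for every $k$.*

*Proof.* All points visited while evaluating $\Psi_d(x)$ are within $O(t^2)$ of $x$. If ${\rm dist}(\ell_k(x),Y_k)>4t$ for some $k$, then $T_k^{\pm1}$ fixes all these points. Deleting every occurrence of $T_k^{\pm1}$ makes the iterated commutator trivial, so $\Psi_d(x)=x$. This proves the support claim in (a). The translation claim is immediate from the definition.

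A point that is moved must therefore lie within sup-distance $4t$ of some $p\in Y_1\times\dots\times Y_d$ with ${\rm dist}(\ell_0(p),Y_0)\le16t$. For small $t$, finiteness forces $\ell_0(p)\in Y_0$. Within distance $O(t)$ of such a point, only the term $y=\ell_k(p)$ contributes to $T_k$. Hence $\Psi_d=h_{p,t}$ on its box, which proves (b).

Finally, evaluate $h_{p,t}$ at $p+\frac t2(1,\dots,1)$. At all visited points, $T_0$ is translation by $t^2(e_1-e_2)$, and $T_k(x)=x+t(x_k-p_k)e_{k+1}$ for $k\ge1$. The commutator of translation by $\eta$ with this affine map is translation by $-t\eta_ke_{k+1}$. By induction on $k$, the point is displaced by $\pm t^{d+2}e_1\ne0$. □
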